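# What the zeros are worth: empirical Bayes for semicontinuous Tweedie data with unknown dispersion and no replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes methods usually need a known noise level or repeated measurements, because noise and heterogeneity are otherwise confounded. We show that semicontinuous Tweedie data need neither, and we quantify the role of the zeros. Each unit gives one observation, with power $p\in(1,2)$, unknown dispersion, and a positive mean drawn from an unknown law. The resulting mixed density identifies all three. For bounded means and a compact parameter set, one explicit rule has vanishing regret under every mixing law. When the Poisson intensity also has a bounded negative moment of known order $q$, and the bound is large enough, we determine the minimax regret up to constants. It is $n^{-2q/(2q+1)}$ for known power, and is multiplied by $(\log n)^2$ for unknown power. If the zeros are discarded, it becomes $n^{-2(q-1)/(2q+1)}$ for $q>1$ and $(\log n)^{-2}$ for $q=1$, provided that the powers $3/2,4/3,5/4,\dots$ are excluded. If one of these powers is allowed, or if $q<1$, it does not tend to zero.

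## 1. Introduction

Health costs, insurance claims and waiting times often combine exact zeros with a continuous positive part. Two-part methods treat these components separately [1, 16]. Tweedie models [13] generate both from one compound Poisson–Gamma law. Lyu, Ouimet and Feng [14] recently brought the second viewpoint to nonparametric estimation. They smooth the whole sample with Tweedie kernels, argue that the zeros should be kept because they interact with small positive observations, and choose the power and dispersion of the kernel from the data.

Their proposal raises two questions. What can be learned from the zeros that cannot be learned from the positive observations? And does a semicontinuous sample determine a power and a dispersion? If the mixed density is unrestricted, the likelihood factorizes and the zeros say nothing about the positive component. The questions acquire content in the nonparametric model formed by all mixtures of the Tweedie kernel over its mean. This is also the model produced by a Tweedie regression with unobserved covariates. It differs from a frailty model in which only the Poisson intensity varies, as in [21].

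The main statistical task in such a model is to recover the mean of each unit from its observation. This is the empirical Bayes problem of Robbins [19], known in insurance as experience rating [3]. With a known normal or Poisson noise law and a bounded prior, the regret is nearly parametric [11, 12, 17]; see [22] for mixtures of other known exponential families. An unknown noise level is a serious obstacle. A normal location mixture is also a mixture with any smaller variance, and gamma and negative binomial mixtures have a similar ambiguity [18]. The usual remedies are replication [7, 15] or an identifying restriction on the mixing law [4].

The closest earlier work concerns structural parameters of semiparametric mixtures. Honoré [6] and Ishwaran [8, 9] studied the shape of a Weibull mixture under moment conditions, and Ishwaran obtained optimal rates. He also showed that root-$n$ estimation can fail in many exponential family mixtures [10]. Our estimate of the power uses the behavior of the law near the origin, as do [6, 9] and tail-index methods [5], and the exponent $q/(2q+1)$ is familiar from that literature. The dispersion is found by a different mechanism. The proof of Proposition A.4 in [14] records that one combination of the Poisson and Gamma parameters is free of the mean. Consequently, the ratio of the positive density near zero to the atom at zero survives arbitrary mixing.

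We use this fact to construct an empirical Bayes rule that needs neither the dispersion nor the power. For bounded means, a compact parameter set and a sufficiently large negative-moment class, we find the exact order of the minimax regret, with and without the zeros. The lower bounds require two positive mixing laws that imitate each other under different dispersions. We obtain them by factoring a Wright function into the Laplace transform of a probability law and a ratio of two infinitely divisible transforms. To our knowledge, these regret rates and this construction are new.

Section 2 introduces the model and the rule. Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the auxiliary results, and Appendix B proves the main ones.

## 2. Tweedie mixtures and the empirical Bayes rule

Fix $p\in(1,2)$ and $h>0$. The Tweedie law with mean $x>0$ and variance $hx^p$ is the law of $Y_1+\dots+Y_J$. Here $J$ is Poisson with mean $\lambda_x$, and the $Y_i$ are independent Gamma variables with shape $\alpha$ and scale $\beta_x$, where
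$$
\lambda_x=\frac{x^{2-p}}{h(2-p)},\qquad \alpha=\frac{2-p}{p-1},\qquad \beta_x=h(p-1)x^{p-1}.
$$
The quantity
$$
c=\lambda_x\beta_x^{-\alpha}=(2-p)^{-1}(p-1)^{-\alpha}h^{-(1+\alpha)}
$$
does not depend on $x$, and $\theta=(\alpha,c)$ is a smooth reparametrization of $(p,h)$. With $u=1/\beta_x$, we have $\lambda_x=cu^{-\alpha}$ and $x=\alpha cu^{-\alpha-1}$.

Let $\omega$ be Lebesgue measure on $(0,\infty)$ plus a unit mass at zero. The Tweedie density with respect to $\omega$ is $e^{-\lambda_x-ut}a_\theta(t)$, where $a_\theta(0)=1$ and
$$
a_\theta(t)=\sum_{j\ge1}\frac{c^jt^{j\alpha-1}}{j!\,\Gamma(j\alpha)}=:\frac{c\,t^{\alpha-1}}{\Gamma(\alpha)}W_\theta(t),\qquad t>0.
$$
In particular, $W_\theta(0+)=1$ and
$$
\int e^{-ut}a_\theta(t)\,\omega(dt)=\exp(cu^{-\alpha}),\qquad u>0. \tag{2.1}
$$

Now let the mean $\mu$ have law $Q$ on $(0,\infty)$, and let $X$ be Tweedie with mean $\mu$. Put $p_0=\mathsf P(X=0)$, and let $\nu$ be the law of $1/\beta_\mu$ given $X=0$. The mixed density of $X$ is
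$$
g(t)=p_0\,a_\theta(t)L(t),\qquad L(t)=\int e^{-ut}\nu(du),\qquad t\ge0. \tag{2.2}
$$
Conversely, every probability law $\nu$ supported away from zero arises in this way: take for $Q$ the image under $u\mapsto x$ of the normalized measure $\exp(cu^{-\alpha})\nu(du)$. The density of $X$ given $X>0$ is $f=g/(1-p_0)$.

Since $L(0+)=1$, we have $g(t)/p_0\sim ct^{\alpha-1}/\Gamma(\alpha)$ as $t\downarrow0$, whatever $Q$ is. This is the link between the atom and the small positive observations.

The Bayes rule for squared error is $m(t)=\mathsf E(\mu\mid X=t)$. For $\varphi\ge0$, define
$$
T_\theta\varphi(t)=\frac{c}{\Gamma(\alpha)}\,a_\theta(t)\int_t^\infty (z-t)^\alpha\frac{\varphi(z)}{a_\theta(z)}\,dz,\qquad t\ge0.
$$
Because $x=c\,\Gamma(\alpha)^{-1}\int_0^\infty y^\alpha e^{-uy}dy$, equation (2.2) gives the Robbins-type formula
$$
m=T_\theta g/g. \tag{2.3}
$$
Given a bound $B$ on the means and estimators $\hat\theta$ and $\hat g$, our rule is
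$$
\hat m=\min\{B,\;T_{\hat\theta}\hat g/\hat g\}, \tag{2.4}
$$
with $\hat m=B$ where $\hat g=0$.

For $\hat g$, let $k=\lceil A\log n\rceil$, where $A$ is a large constant. Form the cells $[2^{-j-1},2^{-j})$ for $0\le j<k$ and $[j,j+1)$ for $1\le j<k$. On each cell, take the positive part of the orthogonal series estimator based on polynomials of degree at most $k$. Set $\hat g=0$ elsewhere on $(0,\infty)$, and let $\hat g(0)=\hat p_0$ be the proportion of zeros. The estimators $\hat\theta$ are constructed in the appendices from the empirical Laplace transform.

## 3. Main results

We compare two experiments.

- In the *full experiment*, the data are $n$ independent draws from $g$. The regret is $\mathrm{Reg}(\hat m)=\mathsf E\int(\hat m-m)^2g\,d\omega$. This is the excess of the mean squared error over the Bayes risk when $\hat m$ is applied to a new unit.
- In the *positive experiment*, the data are $n$ independent draws from $f$, as in the second stage of a two-part analysis. Only positive units are scored: $\mathrm{Reg}_+(\hat m)=\mathsf E\int_0^\infty(\hat m-m)^2f\,dt$.

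In the second experiment $\hat g$ estimates $f$. Rule (2.4) still applies for $t>0$, since (2.3) is unchanged when $g$ is rescaled.

**Assumption 1.** The law $Q$ is supported on $(0,B]$, and $(p,h)$ belongs to $\Theta=[p_-,p_+]\times[h_-,h_+]$, where $1<p_-\le p_+<2$ and $0<h_-<h_+<\infty$.

**Assumption 2.** For given $q,M>0$, one has $\int\lambda_x^{-q}\,Q(dx)\le M$.

The case $p_-=p_+$ is that of a known power. Assumption 2 limits the share of units whose expected number of events is very small. Neither assumption requires $Q$ to have a density.

The first theorem shows that empirical Bayes is possible with the zeros and impossible in general without them.

**Theorem 3.1.**

(a) *The mixed density $g$ determines $(p,h,Q)$ among all $p\in(1,2)$, $h>0$ and probability laws $Q$ on $(0,\infty)$.*

(b) *In the full experiment, there is a rule depending only on $\Theta$ and $B$ such that $\mathrm{Reg}(\hat m)\to0$ for every model satisfying Assumption 1.*

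(c) *For every $p\in(1,2)$, $h\ne h'$ and $B>0$, there are laws $Q,Q'$ on $(0,B]$ such that $(p,h,Q)$ and $(p,h',Q')$ have the same $f$, while their Bayes rules differ in $L^2(f)$. Hence no rule in the positive experiment has $\mathrm{Reg}_+\to0$ under both.*

The next result separates the cost of estimating the mixed density from that of estimating the noise parameters. Let $\Theta^*=[\alpha_-,\alpha_+]\times[c_-,c_+]$ be the smallest rectangle containing the values of $\theta$ allowed by $\Theta$.

**Proposition 3.2.** *Under Assumptions 1 and 2, in either experiment and for every estimator $\hat\theta$ with values in $\Theta^*$, the regret of (2.4) is at most*
$$
C\Big\{\mathsf E\|\hat\theta-\theta\|^2+\frac{(\log n)^3}{n}\Big\},
$$
*where $C$ depends only on $\Theta,B,q,M$. Under Assumption 1 alone, the same bound holds with $C$ depending on the model.*

Let $\mathcal R_n$ and $\mathcal R_n^+$ be the minimax regrets in the full and positive experiments, over all models satisfying Assumptions 1 and 2. In the next two theorems, the implied constants depend only on $\Theta,B,q,M$. The upper bounds hold for every $M$ and are attained by (2.4).

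**Theorem 3.3.** *There is $M_0=M_0(\Theta,B,q)$ such that, for $M\ge M_0$ and as $n\to\infty$,*
$$
\mathcal R_n\asymp
\begin{cases}
n^{-2q/(2q+1)},& p_-=p_+,\\
n^{-2q/(2q+1)}(\log n)^2,& p_-<p_+.
\end{cases}
$$

In particular, if the means lie in a fixed compact subset of $(0,\infty)$, then regret $O(n^{-1+\varepsilon})$ is attainable for each $\varepsilon>0$, with both parameters unknown.

Without the zeros, the answer depends on whether $\alpha$ can be an integer. The corresponding powers form the set $\mathcal E=\{3/2,4/3,5/4,\dots\}$.

**Theorem 3.4.** *There is $M_0=M_0(\Theta,B,q)$ such that the following holds for $M\ge M_0$. If $q<1$ or $[p_-,p_+]$ meets $\mathcal E$, then $\mathcal R_n^+\asymp1$. Otherwise,*
$$
\mathcal R_n^+\asymp
\begin{cases}
(\log n)^{-2},& q=1,\\
n^{-2(q-1)/(2q+1)},& q>1.
\end{cases}
$$

Thus the zeros improve the rate for every $q$, even when only the positive units are of interest. The reason is visible in (2.2). Once $p_0$ is lost, the leading coefficient of $f$ no longer reveals $c$. It must be read from the next term, $W_\theta(t)=1+c\,\Gamma(\alpha)t^\alpha/\{2\Gamma(2\alpha)\}+\cdots$. When $\alpha$ is an integer, this term is confounded with the Taylor expansion of $L$.

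## 4. Concluding remarks

In Tweedie mixtures, the atom at zero separates noise from heterogeneity, a task that normally requires replication. At $p=3/2$ and large $q$, keeping the zeros changes the minimax regret from constant order to nearly $1/n$. This gives a precise form, in a mixture model, to the case made in [14] for using the whole sample. We make no claim about the kernel estimator of that paper.

The identification of the dispersion is not special to Gamma jumps. Suppose that $X/h$ is compound Poisson with Lévy measure $h^{-1}e^{-uy}\Pi(dy)$, where $\Pi$ is known and charges every interval $(0,\varepsilon)$. For any law of $u$ on $(0,\infty)$, the one-jump term dominates near zero, so
$$
\mathsf P(0<X\le\varepsilon)/\mathsf P(X=0)\sim h^{-1}\Pi((0,\varepsilon/h]).
$$
Two different values of $h$ cannot give equivalent right-hand sides.

Our results rely on accurate recording of small outcomes and on the absence of units with mean exactly zero. The rate-optimal rules use $q$, and the lower bounds require $M$ to be large. Adaptation to $q$, the rates for small $M$, and the exact rate for means bounded away from zero are not treated here.

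## Appendix A. Auxiliary results

Throughout, $C$ is a positive constant that may change from line to line, and $s=q\alpha$. Put $\Xi(t)=1+|\log t|+t$ for $t>0$, and $\Xi(0)=1$. Given $X=t>0$, the event count $J$ has probabilities proportional to the terms of the series for $a_\theta(t)$, whatever the value of $\mu$. We write $\mathsf E_t$ for expectation under this law, and $S_j(t)$ for the gradient in $\theta$ of the logarithm of the $j$th term.

We use one result on special functions [2, Lemma 1]. For $\alpha,\beta>0$, there are numbers $z_k>0$ such that, locally uniformly on $\mathbb C$,
$$
\Gamma(\beta)\sum_{j\ge0}\frac{z^j}{j!\,\Gamma(j\alpha+\beta)}=\prod_{k\ge1}(1+z/z_k). \tag{A.1}
$$

**Lemma A.1.** *Let $\gamma=\alpha/(1+\alpha)$. There are numbers $0<\rho_1\le\rho_2\le\cdots$ with $W_\theta(t)=\prod_k\{1+(t/\rho_k)^\alpha\}$. Uniformly for $\theta$ in compact sets and $t>0$,*
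$$
\log W_\theta(t)\le Ct^\gamma,\qquad \rho_k\ge(k/C)^{1/\gamma},\qquad 0\le(\log W_\theta)'(t)\le C(1+1/t),
$$
*and $\|\nabla_\theta\log a_\theta(t)\|\le \mathsf E_t\|S_J(t)\|\le C\,\Xi(t)$.*

*Proof.* The function $W_\theta(t)$ is the left side of (A.1) with $\beta=\alpha+1$ and $z=ct^\alpha$. This gives the product.

Put $y=z^{1/(1+\alpha)}$. We have $\Gamma(j\alpha+\alpha+1)\ge\Gamma(j\alpha+1)\Gamma(\alpha+1)$ and $\Gamma(j\alpha+1)\ge y^{j\alpha}e^{-y}$. Hence $W_\theta(t)\le e^y\sum_jy^j/j!=e^{2y}$. The bound on $\rho_k$ follows from $2^k\le W_\theta(\rho_k)$.

The generating function of $J-1$ under $\mathsf E_t$ is $y\mapsto W_{(\alpha,cy)}(t)/W_\theta(t)$. By the product formula, $J-1$ is a sum of independent Bernoulli variables, with mean
$$
\sum_k\frac{(t/\rho_k)^\alpha}{1+(t/\rho_k)^\alpha}=\frac t\alpha(\log W_\theta)'(t)\le\log W_\theta(t)\le Ct^\gamma .
$$
This proves the derivative bound and gives $\mathsf E_tJ^2\le C(1+t)^{2\gamma}$.

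Finally, $\|S_j(t)\|\le Cj\{|\log t|+\log(1+j)\}$ and $\nabla_\theta\log a_\theta(t)=\mathsf E_tS_J(t)$. Since $\gamma$ is bounded away from one, Jensen's inequality gives the last claim. ∎

Under Assumption 1, $\nu$ is supported on $[u_0,\infty)$ for some $u_0=u_0(\Theta,B)>0$. Choose $u_1$ with $\nu([u_0,u_1])\ge1/2$. Then, with constants depending only on $\Theta,B,u_1$,
$$
p_0\wedge(1-p_0)\ge1/C,\qquad L(t)\ge\tfrac12e^{-u_1t},\qquad g(t)\le Ct^{\alpha-1}e^{-u_0t/2}\quad(t>0). \tag{A.2}
$$
Assumption 2 gives $\int u^sd\nu\le C$, so that $u_1$ can then be chosen uniformly over the class.

**Lemma A.2 (Density estimation).** *Under Assumption 1, for $A=A(\Theta,B)$ large enough,*
$$
\mathsf E\int(1+t)(\sqrt{\hat g}-\sqrt g)^2\,d\omega\le C(\log n)^3/n,
$$
*where $C$ depends on $\Theta,B,u_1$. The same holds for $f$ in the positive experiment.*

*Proof.* The function $\log L$ is convex and vanishes at zero. By (A.2),
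$$
0\le-(\log L)'(t)\le-t^{-1}\log L(t)\le C(1+1/t).
$$
Let $I$ be a cell, and let $\mathbb D$ be the disc of radius $|I|$ about its midpoint. The function $g$ is analytic on $\mathbb D$, with $|W_\theta(z)|\le W_\theta(|z|)$ and $|L(z)|\le L(\operatorname{Re}z)$. On $\mathbb D\cap\mathbb R$ we have $1+1/t\le3/|I|$. The two bounds on logarithmic derivatives therefore give $\sup_{\mathbb D}|g|\le C\inf_Ig$.

By Cauchy's estimate, a polynomial of degree $k$ approximates $g$ on $I$ to within $C2^{-k}\inf_Ig$. The integrated variance of the series estimator is at most $(k+1)\sup_Ig/n$. Since $(\sqrt{\hat g}-\sqrt g)^2\le(\hat g-g)^2/g$,
$$
\mathsf E\int_I(\sqrt{\hat g}-\sqrt g)^2\le Ck/n+C4^{-k}\int_Ig .
$$
There are fewer than $2k$ cells, and $1+t\le1+k$ on them. The atom contributes at most $1/n$. By (A.2), the remaining region contributes at most $C(2^{-k\alpha}+e^{-u_0k/4})$. Summing proves the claim for large $A$. The proof for $f$ is the same. ∎

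For the estimation of $\theta$, define
$$
\hat F(v)=\frac1n\sum_{i=1}^ne^{-vX_i}\mathbf 1(X_i>0),\qquad F(v)=\int\big[\exp\{c(u+v)^{-\alpha}\}-1\big]\,\nu(du). \tag{A.3}
$$
By (2.1), $\mathsf E\hat F(v)=\pi_0F(v)$, where $\pi_0=p_0$ in the full experiment and $\pi_0=p_0/(1-p_0)$ in the positive one. Moreover, $\operatorname{Var}\hat F(v)\le\pi_0F(2v)/n\le Cv^{-\alpha}/n$ for $v\ge1$.

All estimates of $\alpha$ and $c$ below are clipped to $[\alpha_-,\alpha_+]$ and $[c_-,c_+]$. An undefined expression is replaced by the lower endpoint.

**Lemma A.3 (Parameter estimation).** *Under Assumptions 1 and 2, there are estimators for which $\mathsf E\|\hat\theta-\theta\|^2$ is at most a constant times the rate in Theorem 3.3 for the full experiment, and in Theorem 3.4 for the positive experiment.*

*Proof.* Because of clipping, an error bound of the form $C\delta$ need only be checked when $\delta$ is below a small fixed constant. We use this without further comment.

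*Step 1: expansion.* Fix an integer $d\ge\max(q+1,q\alpha_+)$, and let $\mathcal I=\{1,\dots,d\}\times\{0,\dots,d\}$. In (A.3), expand the exponential to order $d$. Then expand each factor $(1+u/v)^{-j\alpha}$ to order $\lceil s\rceil-1$. For $v\ge1$ this gives
$$
F(v)=\sum_{(j,i)\in\mathcal I}b_{ji}v^{-j\alpha-i}+v^{-\alpha}\varepsilon(v),
$$
where $b_{10}=c$, $b_{20}=c^2/2$, $|b_{ji}|\le C$, and
$$
|\varepsilon(v)|\le C\int\min\{(u/v)^{\lceil s\rceil-1},(u/v)^{\lceil s\rceil}\}\,\nu(du)+Cv^{-s-\alpha}\le Cv^{-s}. \tag{A.4}
$$
With maxima taken over $0\le l\le|\mathcal I|$, put
$$
\varepsilon^*(v)=\max_l|\varepsilon(2^lv)|,\qquad \xi(v)=v^\alpha\max_l|\hat F(2^lv)/\pi_0-F(2^lv)|,
$$
and $\mathrm{err}(v)=\varepsilon^*(v)+\xi(v)$. Then $\mathsf E\xi(v)^2\le Cv^\alpha/n$.

*Step 2: Richardson extrapolation.* For $a\in[\alpha_-,\alpha_+]$ and $\sigma\in\{1,2\}$, define
$$
P_{\sigma,a}(z)=\prod_{(j,i)\in\mathcal I\setminus\{(\sigma,0)\}}\frac{z-2^{-ja-i}}{2^{-\sigma a}-2^{-ja-i}}=\sum_lw_lz^l,\qquad \hat F_{\sigma,a}(v)=\sum_lw_l\hat F(2^lv).
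$$
We use $\sigma=2$ only when $[\alpha_-,\alpha_+]$ contains no integer, so all denominators are bounded away from zero. Up to an error $O(|a-\alpha|)$, the value $P_{\sigma,a}(2^{-j\alpha-i})$ is one for $(j,i)=(\sigma,0)$ and zero otherwise. With $\eta_0=\min(\alpha_-,1)$, it follows that
$$
v^\alpha\hat F_{1,a}(v)/\pi_0=cP_{1,a}(2^{-\alpha})+O\big(|a-\alpha|v^{-\eta_0}+\mathrm{err}(v)\big), \tag{A.5}
$$
$$
v^{2\alpha}\hat F_{2,a}(v)/\pi_0=c^2/2+O\big(v^\alpha\{|a-\alpha|+\mathrm{err}(v)\}\big). \tag{A.6}
$$
Equation (A.5) also holds with $2v$ in place of $v$ on the left.

*Step 3: the power.* Let $v_0=n^{1/(4\alpha_+)}$ and $a_0=\log_2\{\hat F(v_0)/\hat F(2v_0)\}$. By Step 1,
$$
|a_0-\alpha|\le C\{v_0^{-\eta_0}+\mathrm{err}(v_0)\}.
$$
Since $v_0^\alpha\le n^{1/4}$, Hoeffding's inequality shows that $|a_0-\alpha|\le1/\log n$ outside an event of probability $O(1/n)$. That event is negligible for all our bounds, and we work on its complement.

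Let $\hat v$ be the least power of two exceeding $n^{1/((2q+1)a_0)}$. It belongs to a deterministic set of bounded cardinality, whose elements are all of order $n^{1/((2q+1)\alpha)}$. Summing over this set bounds the mean square of $\mathrm{err}(\hat v)$ by $Cn^{-2q/(2q+1)}$.

Now iterate
$$
a_{j+1}=\log_2\{\hat F_{1,a_j}(\hat v)/\hat F_{1,a_j}(2\hat v)\}.
$$
The leading factor in (A.5) cancels in the ratio. As long as the errors are small,
$$
|a_{j+1}-\alpha|\le C\{|a_j-\alpha|\hat v^{-\eta_0}+\mathrm{err}(\hat v)\},
$$
and this inequality keeps them small for large $n$. After $\lceil q\alpha_+/\eta_0\rceil$ steps we obtain $\hat\alpha$ with $|\hat\alpha-\alpha|\le C\{\hat v^{-s}+\mathrm{err}(\hat v)\}$. Thus, in both experiments,
$$
\mathsf E(\hat\alpha-\alpha)^2\le Cn^{-2q/(2q+1)}.
$$
If the power is known, clipping gives $\hat\alpha=\alpha$.

*Step 4: with zeros.* Take $\hat c=\hat v^{\hat\alpha}\hat F_{1,\hat\alpha}(\hat v)/\hat p_0$. By (A.5),
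$$
|\hat c-c|\le C\{|\hat\alpha-\alpha|\log n+\mathrm{err}(\hat v)+|\hat p_0-p_0|\}.
$$
This gives both rates of Theorem 3.3.

*Step 5: without zeros.* Only the case of $q\ge1$ and no integer in $[\alpha_-,\alpha_+]$ needs proof. Let $\tilde c(v)=2v^{\hat\alpha}\hat F_{2,\hat\alpha}(v)/\hat F_{1,\hat\alpha}(v)$. By (A.5) and (A.6),
$$
|\tilde c(v)-c|\le Cv^\alpha\{|\hat\alpha-\alpha|+\mathrm{err}(v)\}.
$$
For $q>1$, take $\hat c=\tilde c(\hat v)$ and use $\hat v^\alpha\asymp n^{1/(2q+1)}$.

For $q=1$, let $\hat c$ be the average of $\tilde c(v)$ over the powers of two in $[1,v_0]$. Each term has root mean square error at most $C\{v^\alpha\varepsilon^*(v)+n^{-1/12}\}$. Here $s=\alpha$ is bounded away from the integers, so summing two geometric series in (A.4) yields
$$
\sum_{l\ge0}2^{l\alpha}\varepsilon^*(2^l)\le C\int u^\alpha d\nu+C\le C.
$$
By Minkowski's inequality, the average has root mean square error $O(1/\log n)$. ∎

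The next result is the basis of the lower bounds. To preserve $a_\theta L$ while changing $\theta$ to $\theta'$, one would like to multiply $L$ by $a_\theta/a_{\theta'}$. This ratio need not be a Laplace transform: for $\alpha'>2$ its denominator vanishes in the right half-plane. We therefore move the offending complex zeros into the transform of a probability law.

**Proposition A.4 (Factorization).** *Fix $\alpha_0>0$ and $0<c_-\le c_+$. There are a compact interval $I$ with $\alpha_0$ in its interior, and constants $\kappa\in(0,1)$ and $b,C>0$, with the following property. For each $\theta\in I\times[c_-,c_+]$, there are a random variable $V_\theta\ge0$ and a real function $\ell_\theta$ such that $\mathsf Ee^{bV_\theta}\le C$, $|\ell_\theta(u)|\le Cu^{-1-\kappa}$, and*
$$
W_\theta(t)=\mathsf E(e^{-tV_\theta})\,\exp\Big\{\int_0^\infty(1-e^{-ut})\ell_\theta(u)\,du\Big\},\qquad t>0. \tag{A.7}
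$$
*For two such parameters and $u\ge1$,*
$$
|\ell_{\theta'}(u)-\ell_\theta(u)|\le Ce^{-bu}+C\|\theta'-\theta\|\,u^{-1-\kappa}. \tag{A.8}
$$
*If $\alpha'=\alpha$, then $\kappa$ may be replaced by $\alpha$ in (A.8). If this common value is an integer, the last term may be omitted.*

*Proof.* Choose $\vartheta\in(\pi/2,\pi)$, a small interval $I$, and $\kappa$ so that, for all $\alpha\in I$, the angle $\vartheta$ is not an odd multiple of $\pi/\alpha$ and
$$
\alpha/(1+\alpha)<\kappa<\min(\alpha,1).
$$
By Lemma A.1, $\rho_1\ge\rho_*>0$ and $\sum_k(\rho_k^{-\kappa}+\rho_k^{-1})\le C$, uniformly in $\theta$. Let $\Sigma=\{z\ne0:|\arg z|\le\vartheta\}$.

*Step 1: removing the zeros.* The zeros of $1+z^\alpha$ in $\Sigma$ are simple. They are the points $e^{\pm i\phi}$, where $\phi$ runs over the odd multiples of $\pi/\alpha$ in $(0,\vartheta)$.

For such a $\phi$, put $w=4\cos^2(\phi/2)<4$. For an integer $N\ge3$,
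$$
\frac{1-2z\cos\phi+z^2}{(1+z)^N}=\frac{(1+z)^2-w(1+z)+w}{(1+z)^N}
$$
is the Laplace transform of
$$
\frac{e^{-u}u^{N-3}}{(N-1)!}\big\{(N-1)(N-2)-w(N-1)u+wu^2\big\}.
$$
The quadratic is nonnegative when $w(N-1)\le4(N-2)$. We fix $N$ so that this holds for all $\phi$ and all $\alpha\in I$. The transform equals one at zero, so the last display is a probability density.

Let $r_\alpha$ be the product of these rational functions over $\phi$, an empty product being one. Then $Z_\theta(z)=\prod_kr_\alpha(z/\rho_k)$ is the Laplace transform of a convergent sum $V_\theta$ of independent nonnegative variables. Since $|\log r_\alpha(z)|\le C|z|$ for $|z|\le1/2$, the function $\log Z_\theta$ is analytic and uniformly bounded on $|z|\le\rho_*/2$. For the same reason, $\mathsf Ee^{\rho_*V_\theta/2}\le C$.

*Step 2: the signed Lévy density.* The quotient $(1+z^\alpha)/r_\alpha(z)$ has no zeros or poles in $\Sigma$. It therefore has an analytic logarithm that is real on the positive axis. This logarithm is $O(|z|^{\min(\alpha,1)})$ at zero and $O(\log|z|)$ at infinity, and it is jointly continuous in $(\alpha,z)$. Hence it is bounded by $C|z|^\kappa$. Summing over $k$ shows that $D_\theta=\log(W_\theta/Z_\theta)$ is analytic on $\Sigma$, with $|D_\theta(z)|\le C|z|^\kappa$.

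Orient $\partial\Sigma$ from $\infty e^{-i\vartheta}$ through zero to $\infty e^{i\vartheta}$, and set
$$
\ell_\theta(u)=-\frac1{2\pi i}\int_{\partial\Sigma}e^{uz}D_\theta(z)\,dz .
$$
This is real by symmetry, and it is bounded by $Cu^{-1-\kappa}$ because $\cos\vartheta<0$. Fubini's theorem and the residue theorem give
$$
\int_0^\infty(1-e^{-ut})\ell_\theta(u)\,du=-\frac1{2\pi i}\int_{\partial\Sigma}\frac{t\,D_\theta(z)}{z(z-t)}\,dz=D_\theta(t).
$$
Here the contour is clockwise about $t$, and the arcs at zero and infinity vanish because $0<\kappa<1$. This proves (A.7).

*Step 3: large $u$.* Choose $r_0\le\min(1,\rho_*/2)$ so small that $|W_\theta(z)-1|\le1/2$ for $|z|\le r_0$. Let $b=r_0|\cos\vartheta|/2$ and $u\ge1$.

The part of the contour with $|z|>r_0$ contributes $O(e^{-bu})$. On the remaining part, $D_\theta=\log W_\theta-\log Z_\theta$. The integral of $e^{uz}\log Z_\theta(z)$ can be moved to the chord joining $r_0e^{\pm i\vartheta}$, so it is also $O(e^{-bu})$. If $\alpha$ is an integer, $\log W_\theta$ is analytic in the disc, and the same argument applies to it.

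In general, termwise differentiation gives, for $z\in\Sigma$ with $|z|\le r_0$,
$$
|\partial_c\log W_\theta(z)|\le C|z|^\alpha,\qquad|\partial_\alpha\log W_\theta(z)|\le C|z|^\alpha(1+|\log|z||)\le C|z|^\kappa .
$$
Integrating these bounds against $|e^{uz}|$ proves (A.8) and its refinement for $\alpha'=\alpha$. ∎

We now construct the pairs of models. In cases (i)–(iii) below, fix $(p,h)$ at the center of $\Theta$ and put
$$
U=n^{1/(2s+\alpha)},\qquad\eta=U^{-s}=n^{-q/(2q+1)}.
$$
In case (iv), $\theta$ and $\theta'$ correspond to any two fixed points of $\Theta$ with the same power and $c'>c$.

| Case | Condition | $\alpha'-\alpha$ | $\log(c'/c)$ |
|---|---|---|---|
| (i) | none | $0$ | $\eta$ |
| (ii) | $p_-<p_+$ | $\eta$ | $\eta\log U$ |
| (iii) | $q\ge1$ | $0$ | $\eta U^\alpha$ if $q>1$; $1/\log U$ if $q=1$ |
| (iv) | none | $0$ | fixed |

**Proposition A.5 (Close pairs of models).** *For large $n$, in each case there are models with parameters $\theta,\theta'$ that satisfy Assumption 1. Their mixed densities have constant multiples $G,G'$, with factors bounded above and away from zero, such that*
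$$
H^2:=\int_0^\infty(\sqrt G-\sqrt{G'})^2dt\le C/n .
$$
*In cases (i) and (ii), $G(0)=G'(0)$. In case (iv), $H=0$. Both models satisfy Assumption 2, with a bound independent of $n$, in cases (i)–(iii), and also in case (iv) if $q<1$ or $\alpha$ is an integer.*

*Proof.* Apply Proposition A.4 with $\alpha_0=\alpha$. Put $\ell=\ell_{\theta'}-\ell_\theta$ and $\Delta=\alpha'-\alpha$. Let $\gamma_E$ be Euler's constant, and define
$$
\zeta_0=\log\frac{c'\,\Gamma(\alpha)}{c\,\Gamma(\alpha')}-\Delta(\log U+\gamma_E)+\int_U^\infty\ell(u)\,du .
$$
Take $\zeta=\zeta_0$ in cases (i) and (ii), and $\zeta=0$ otherwise. Consider the signed measure
$$
\Lambda(du)=\{\ell(u)+\Delta/u\}\mathbf 1(u\le U)\,du+\zeta\,\delta_U(du).
$$
In case (iv), we take instead $\Lambda(du)=\ell(u)\,du$ and $\zeta_0=\log(c'/c)$.

Let $\Lambda_\pm$ be the positive and negative parts of $\Lambda$. Let $Y_\pm\ge0$ be infinitely divisible, with transforms $\exp\{-\int(1-e^{-ut})\Lambda_\pm(du)\}$. Choose $\tau\ge1$ so that $\alpha c\tau^{-\alpha-1}\le B$ throughout $\Theta^*$. With independent summands, define
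$$
\nu=\text{law of }\tau+V_{\theta'}+Y_-,\qquad \nu'=\text{law of }\tau+V_\theta+Y_+ .
$$
Note that each model uses the variable $V$ of the other parameter. By the converse following (2.2), these laws define models satisfying Assumption 1. Let $L,L'$ be their Laplace transforms, and set
$$
G=a_\theta L,\qquad G'=e^{\zeta-\zeta_0}a_{\theta'}L'.
$$
The atoms agree when $\zeta=\zeta_0$.

*Closeness.* Write $E_1(y)=\int_y^\infty e^{-z}z^{-1}dz$, and recall that
$$
\int_0^U(1-e^{-ut})\,\frac{du}{u}=\log(Ut)+\gamma_E+E_1(Ut).
$$
By (A.7), the transforms of $V_\theta$ and $V_{\theta'}$ cancel in $G'/G$. In case (iv) this gives $G'=G$ on $(0,\infty)$. In the other cases it gives
$$
R(t):=\log\frac{G'(t)}{G(t)}=\zeta e^{-Ut}-\Delta E_1(Ut)-\int_U^\infty e^{-ut}\ell(u)\,du .
$$
By (A.8), using its refinement in case (iii), we have $\int_U^\infty|\ell|\le C\eta$. The table then gives $|\zeta|+|\Delta|\le C\eta$. Hence
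$$
|R(t)|\le C\eta\,\chi(Ut),\qquad \chi(y)=e^{-y}\{1+\log_+(1/y)\}.
$$
Since $G(t)\le Ct^{\alpha-1}$, for large $n$ we obtain
$$
H^2\le\int_0^\infty GR^2e^{|R|}\,dt\le C\eta^2U^{-\alpha}\int_0^\infty y^{\alpha-1}\chi(y)^2e^{C\eta\chi(y)}dy\le C/n .
$$

*Moments.* Put $s'=q\alpha'\ge s$. We claim that
$$
\int_{(0,1]}u\,d|\Lambda|+\int_{(1,\infty)}u^{s'}d|\Lambda|\le C. \tag{A.9}
$$
The first integral is bounded because $\kappa<1$. For the second, the exponential term of (A.8) always gives a bounded contribution. In cases (i)–(iii), $u^{s'}\le Cu^s$ on $[1,U]$, and the atom and the term $\Delta/u$ contribute at most $C\eta U^s=C$. The last term of (A.8) contributes as follows.

- In cases (i) and (ii), at most $C\eta(\log U)^2(1+U^{s-\kappa})\le C$.
- In case (iii), at most $C\log(c'/c)\int_1^Uu^{s-\alpha-1}du\le C$.
- In case (iv), at most $C\int_1^\infty u^{s-\alpha-1}du$, which is finite for $q<1$. For integer $\alpha$ the term is absent.

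This proves (A.9). The jumps of $Y_\pm$ of size at most one therefore have a sum with a bounded exponential moment. The number $N_1$ of larger jumps is Poisson with bounded mean. The $s'$th power of their sum is at most $N_1^{s'}$ times the sum of their $s'$th powers, and $\mathsf EN_1^{s'+1}\le C\,\mathsf EN_1$. Thus $\mathsf EY_\pm^{s'}\le C$ by (A.9).

Both $\nu$ and $\nu'$ consequently have bounded moments of order $s'$. Since $\exp(cu^{-\alpha})$ is bounded on $[\tau,\infty)$, Assumption 2 follows. ∎

It remains to show that a change in dispersion moves the Bayes rule.

**Lemma A.6 (Separation).** *The Bayes rules $m,m'$ of the models in Proposition A.5 satisfy*
$$
\Big\{\int_0^\infty(m-m')^2\min(G,G')\,dt\Big\}^{1/2}\ge C^{-1}(c'-c)-C|\alpha'-\alpha|-CH .
$$

*Proof.* For a compound Poisson variable,
$$
\mathsf E\{X(X-\mu)\mid\mu\}=\operatorname{Var}(X\mid\mu)=\mathsf E\Big(\sum_{i\le J}Y_i^2\,\Big|\,\mu\Big).
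$$
Given $\mu$, $J=j$ and $X=t$, the vector $(Y_i/t)$ is Dirichlet with all parameters equal to $\alpha$. Therefore
$$
\int_0^\infty t\{t-m(t)\}G\,dt=\int_0^\infty t^2\psi_\theta(t)G\,dt,\qquad\psi_\theta(t)=\mathsf E_t\frac{\alpha+1}{J\alpha+1}, \tag{A.10}
$$
and the same identity holds for the second model.

The derivative $c\,\partial_c\psi_\theta(t)$ is the covariance of $J$ with a strictly decreasing function of $J$. It is negative, and by continuity it is bounded away from zero for $t\in[1,2]$ and $\theta\in\Theta^*$. Lemma A.1 gives $|\partial_\alpha\psi_\theta(t)|\le C\,\Xi(t)$. By (A.2), $G\ge1/C$ on $[1,2]$, and $G,G'$ have uniformly bounded moments.

Subtracting the two versions of (A.10) and using the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\int_0^\infty t(m'-m)G\,dt&\ge\int_0^\infty t^2(\psi_\theta-\psi_{\theta'})G\,dt-C\int_0^\infty(t+t^2)|G'-G|\,dt\\
&\ge C^{-1}(c'-c)-C|\alpha'-\alpha|-CH .
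\end{aligned}
$$
The left side is at most $C\|m-m'\|_{L^2(G)}$. To finish, use $|m-m'|\le B$ and $G\le2\min(G,G')+2(\sqrt G-\sqrt{G'})^2$. ∎

## Appendix B. Proofs of the main results

### B.1. Proof of Proposition 3.2

Differentiating (2.1) in $u$ and inverting the transform gives
$$
\frac c{\Gamma(\alpha)}\int_{[0,z)}(z-t)^\alpha a_\theta(t)\,\omega(dt)=z\,a_\theta(z).
$$
This is the size-bias identity for infinitely divisible laws [20]. It implies $\int T_\theta\varphi\,d\omega=\int_0^\infty z\varphi(z)\,dz$ for every $\theta$ and every $\varphi\ge0$.

Write $T=T_{\hat\theta}$. Since $T$ has a nonnegative kernel, Minkowski's inequality gives $(\sqrt{T\hat g}-\sqrt{Tg})^2\le T\{(\sqrt{\hat g}-\sqrt g)^2\}$. Hence
$$
\int(\sqrt{T\hat g}-\sqrt{Tg})^2d\omega\le\int_0^\infty z(\sqrt{\hat g}-\sqrt g)^2dz .
$$
Let $m^*=\min(B,Tg/g)$. We have $\hat m\hat g=\min(B\hat g,T\hat g)$ and $m^*g=\min(Bg,Tg)$, so
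$$
|\sqrt{\hat m}-\sqrt{m^*}|\sqrt g\le2\sqrt B\,|\sqrt{\hat g}-\sqrt g|+|\sqrt{T\hat g}-\sqrt{Tg}| .
$$
Since $|\hat m-m^*|\le2\sqrt B\,|\sqrt{\hat m}-\sqrt{m^*}|$, it follows that
$$
\int(\hat m-m^*)^2g\,d\omega\le C\int(1+t)(\sqrt{\hat g}-\sqrt g)^2d\omega . \tag{B.1}
$$
Related reductions of regret to Hellinger distance, for known noise laws, appear in [11, 12].

We next compare $m^*$ with $m$. Put $\delta=\|\hat\theta-\theta\|$. By (2.2) and Lemma A.1,
$$
\frac{Tg(t)}{g(t)}=\frac c{\Gamma(\alpha)}\int_0^\infty y^\alpha\frac{L(t+y)}{L(t)}e^{r(t,y)}dy,\qquad|r(t,y)|\le C\delta\{\Xi(t)+\Xi(y)\}.
$$
The same expression with $r=0$ equals $m(t)$, and $L(t+y)/L(t)\le e^{-u_0y}$. If $\delta\,\Xi(t)$ is below a small constant, the inequality $|e^r-1|\le|r|e^{|r|}$ gives
$$
|m^*(t)-m(t)|\le C\delta\,\Xi(t).
$$
Otherwise this bound holds because both rules take values in $[0,B]$.

By (A.2), $\int\Xi^2g\,d\omega\le C$. Combining this with (B.1) and Lemma A.2 proves the result. Both comparisons hold for every sample, so $\hat\theta$ and $\hat g$ need not be independent. For the positive experiment, replace $g$ by $f$ and restrict the loss to $t>0$. ∎

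### B.2. Proof of Theorem 3.1

(a) The function $F(v)=\mathsf E(e^{-vX};X>0)/p_0$ is determined by $g$. By (A.3) and bounded convergence, $v^\alpha F(v)\to c$ as $v\to\infty$. This determines $\theta$. Equation (2.2) then determines $L$, hence $\nu$ and $Q$.

(b) Let $v_n=\log n$ and $w_n=\log\log n$. Take the clipped estimators
$$
\hat\alpha=-\frac{\log\hat F(v_n)}{\log v_n},\qquad\hat c=\frac{w_n^{\hat\alpha}\hat F(w_n)}{\hat p_0}.
$$
By part (a) and the variance bound after (A.3), $v^\alpha\hat F(v)\to p_0c$ in probability along both sequences. Hence $\hat\alpha-\alpha=O_{\mathsf P}(1/\log v_n)$, and so $w_n^{\hat\alpha-\alpha}\to1$ in probability. Thus $\hat\theta\to\theta$ in probability and, by clipping, in mean square. Proposition 3.2 now applies.

(c) Apply case (iv) of Proposition A.5 with $\Theta=\{p\}\times[h\wedge h',h\vee h']$. Since $G=G'$ on $(0,\infty)$, the two models have the same $f$. Lemma A.6 shows that their Bayes rules differ in $L^2(f)$. ∎

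### B.3. Proofs of Theorems 3.3 and 3.4

The upper bounds follow from Proposition 3.2 and Lemma A.3.

For the lower bounds, take a pair from Proposition A.5, and let $M_0$ exceed its moment bound. For nonzero vectors $y,y'$ in a normed space,
$$
\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\|y\|}.
$$
Applied to $\sqrt G$ and $\sqrt{G'}$, this gives $\int(\sqrt f-\sqrt{f'})^2dt\le C/n$ in all four cases. In cases (i) and (ii) the atoms agree, so it also gives $\int(\sqrt g-\sqrt{g'})^2d\omega\le C/n$.

In the relevant experiment, the minimum of the two sample densities therefore has integral at least $\frac12(1-C/n)^{2n}$, which is bounded away from zero. For any rule,
$$
(\hat m-m)^2+(\hat m-m')^2\ge\tfrac12(m-m')^2.
$$
By Le Cam's two-point argument, the larger of the two regrets is at least
$$
C^{-1}\int_0^\infty(m-m')^2\min(G,G')\,dt .
$$
In every case of the table, $|\alpha'-\alpha|+H=o(c'-c)$. Lemma A.6 thus bounds the minimax regret below by $C^{-1}(c'-c)^2$ for large $n$.

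Cases (i) and (ii) give $n^{-2q/(2q+1)}$ and $n^{-2q/(2q+1)}(\log n)^2$, which proves Theorem 3.3.

Case (iii) gives $n^{-2(q-1)/(2q+1)}$ for $q>1$ and $(\log n)^{-2}$ for $q=1$. Case (iv) gives a positive constant when $q<1$. It does so for every $q$ when $p$ can be chosen in $\mathcal E$. This proves Theorem 3.4. ∎

## References

1. J. Aitchison. On the distribution of a positive random variable having a discrete probability mass at the origin. *J. Amer. Statist. Assoc.* 50 (1955), 901–908.
2. Á. Baricz, E. Toklu and E. Kadıoğlu. Radii of starlikeness and convexity of Wright functions. *Math. Commun.* 23 (2018), 97–117. arXiv:1702.00631.
3. H. Bühlmann. Experience rating and credibility. *ASTIN Bull.* 4 (1967), 199–207.
4. C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11 (2005), 309–340.
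5. P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12 (1984), 1079–1084.
6. B. E. Honoré. Simple estimation of a duration model with unobserved heterogeneity. *Econometrica* 58 (1990), 453–473.
7. N. Ignatiadis, S. Saha, D. L. Sun and O. Muralidharan. Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *J. Amer. Statist. Assoc.* 118 (2023), 987–999.
8. H. Ishwaran. Identifiability and rates of estimation for scale parameters in location mixture models. *Ann. Statist.* 24 (1996), 1560–1571.
9. H. Ishwaran. Uniform rates of estimation in the semiparametric Weibull mixture model. *Ann. Statist.* 24 (1996), 1572–1585.
10. H. Ishwaran. Information in semiparametric mixtures of exponential families. *Ann. Statist.* 27 (1999), 159–177.
11. S. Jana, Y. Polyanskiy and Y. Wu. Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods. arXiv:2209.01328.
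12. W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37 (2009), 1647–1684.
13. B. Jørgensen. Exponential dispersion models. *J. Roy. Statist. Soc. B* 49 (1987), 127–162.
14. G. Lyu, F. Ouimet and C. Feng. Tweedie-based nonparametric estimation for semicontinuous mixed densities. arXiv:2605.03044 (2026).
15. J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16 (1948), 1–32.
16. M. K. Olsen and J. L. Schafer. A two-part random-effects model for semicontinuous longitudinal data. *J. Amer. Statist. Assoc.* 96 (2001), 730–745.
17. Y. Polyanskiy and Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
18. M. R. Powers and J. Xu. Assessing risk heterogeneity through heavy-tailed frequency and severity mixtures. arXiv:2505.04795 (2025).
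19. H. Robbins. An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1 (1956), 157–163.
20. F. W. Steutel and K. van Harn. *Infinite Divisibility of Probability Distributions on the Real Line.* Marcel Dekker, 2004.
21. R. Van Oirbeek. What paid triangles identify about reserve uncertainty: information boundaries in loss reserving. arXiv:2610.41087 (2026).
22. Y. Zhang. Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures. arXiv:2604.19725 (2026).
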